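\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Entropic Causality for Dirichlet Mechanisms and\\ the Average-Case Error of Greedy Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropic causality test orients a pair of discrete variables by greedily coupling the conditional distributions in each direction and comparing total entropies. Its published guarantees assume a simple exogenous variable. We show that the test also succeeds on random mechanisms that violate this assumption. Let $X$ have $n^{1+o(1)}$ states and $Y$ have $n$ states, and draw the distributions of $Y$ given $X=x$ independently from a symmetric Dirichlet law with fixed parameter. Let $X$ have any distribution with probabilities at most $n^{-1+o(1)}$ and collision probability at least $(1+\delta)/n$, for a fixed $\delta>0$. Then the greedy test returns $X\to Y$ with probability tending to one. The threshold $1/n$ cannot be lowered.

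The proof rests on an average-case analysis of the greedy algorithm. For $m=n^{\Theta(1)}$ independent Dirichlet marginals on $n$ states, its output exceeds the mean marginal entropy by $(\kappa+o(1))\ln n\sqrt{\ln m/(2n)}$ nats, with an explicit constant $\kappa$. For marginals uniform on the simplex, $\kappa\approx1.16$, and the excess of the optimal coupling is only $\Theta(\sqrt{\ln n/n})$. We also obtain a finite-sample guarantee, and we show that the greedy score singles out a fixed triangle-free Dirichlet network within its Markov equivalence class as the common alphabet size grows.
\end{abstract}

\section{Introduction}
Observational data alone cannot separate $X\to Y$ from $Y\to X$. Kocaoglu, Dimakis, Vishwanath and Hassibi \cite{KDVHa} proposed to prefer the direction that consumes less randomness. A model $Y=f(X,E)$, with $E$ independent of $X$, is charged $H(X)+H(E)$. The cheapest $E$ is a minimum entropy coupling of the conditional distributions of $Y$. Finding it is NP-hard \cite{KSS}, so the test is run with the greedy algorithm introduced in \cite{KDVHa} and analyzed in \cite{KDVHb}.

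The theory of this test starts from the postulate that $E$ is simple in the true direction. The postulate is strong. If the conditional distributions are drawn uniformly from the simplex, every valid $E$ has entropy at least $\ln n-O(1)$, where $n$ is the number of states of $Y$. Almost surely it also needs at least $n(n-1)$ states when $X$ has $n$ states \cite{KDVHa}. The published guarantees therefore say nothing about a typical conditional probability table. Worst-case bounds for the greedy algorithm do not help, because they allow a constant error, while in our setting the two scores differ by $o(1)$.

In this paper we determine what the greedy algorithm does on such tables, and we deduce that the test works there without the postulate. Both scores equal $H(X,Y)$ plus an \emph{excess}, which is the price of making the noise independent of the input. Let $Q=\sum_x\Pr(X=x)^2$ be the collision probability of the cause. Suppose that the mechanism is Dirichlet, that $X$ has $n^{1+o(1)}$ states, and that its probabilities are at most $n^{-1+o(1)}$. We prove that, with high probability, the greedy excesses satisfy
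\[
\Delta_{\to}\le(\kappa+o(1))\frac{(\ln n)^{3/2}}{\sqrt{2n}},\qquad
\Delta_{\leftarrow}\ge(\kappa-o(1))\sqrt{nQ}\,\frac{(\ln n)^{3/2}}{\sqrt{2n}},
\]
with the same constant $\kappa$. When both variables have $n$ states, $nQ-1$ is the $\chi^2$-divergence of the cause from the uniform distribution. In that case any fixed amount of nonuniformity is enough for the test to succeed.

The reason is as follows. The sorted conditional distributions nearly coincide, and the greedy algorithm turns their small random differences into many small atoms. In the causal direction the differences are averaged over $n$ states. In the other direction Bayes' rule reweights the states by the distribution of the cause, and the effective number of states is at most $1/Q$.

The same analysis gives the leading term of the greedy algorithm's error on polynomially many marginals drawn uniformly from the simplex. Experiments in \cite{KDVHa} found the output to be within one bit of the largest marginal entropy on random inputs. We show that the error tends to zero, and that the greedy excess is nevertheless $\Theta(\ln n)$ times the optimal one. All of our probabilistic results are asymptotic, and the lower order terms decay slowly.

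Section \ref{sec:related} reviews earlier work and Section \ref{sec:background} sets up the model. Section \ref{sec:greedy} analyzes the greedy algorithm on random marginals, and Section \ref{sec:opt} compares it with the global optimum. Section \ref{sec:cause} proves that the test finds the cause, and treats samples and graphs.

\section{Related Work}\label{sec:related}
In \cite{KDVHa}, identifiability is proved when simplicity is measured by the number of states of $E$, and a Shannon entropy version is conjectured for uniformly random functions $f$. Compton et al.\ \cite{C20} prove identifiability for uniformly random $f$ and bounded $H(E)$. This was extended to $H(E)=o(\log\log n)$ and to graphs in \cite{C22}, where minimizing total entropy over candidate graphs is also proposed as a heuristic. These proofs show that the reverse model needs much more exogenous entropy. In our setting the reverse model can need \emph{less} (Section \ref{sec:special}), so a different argument is required.

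The closest work on the algorithm is \cite{KDVHb}. It studies a two-phase variant that first matches the sorted marginals rank by rank, and it bounds the error through the mass $T$ left after that phase. We take this decomposition from there, apply it to the original algorithm, and show that $T\ln(1/T)$ is the leading term of the excess on random inputs. In the worst case, the greedy algorithm is within one bit of optimal for two marginals \cite{Rossi} and within $\log_2e$ bits in general \cite{Compton}. These bounds were improved to about $0.53$ and $1.22$ bits in \cite{C23}, from which we borrow a bound on the remaining mass. Other algorithms appear in \cite{CGV,Li}, and approximation schemes in \cite{C25,Wang}. We know of no earlier asymptotic formula for the greedy error on Dirichlet marginals.

Independent Dirichlet priors on the rows of a conditional probability table are standard for Bayesian networks \cite{CH}. They are known to distinguish Markov equivalent graphs unless their parameters are specially matched \cite{HGC}, so we do not claim that the direction is hard to detect by a method that knows the prior. Our result concerns the entropic test, which uses no prior. It shows that this test responds to the independence of cause and mechanism, the principle behind \cite{Janzing}.

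\section{Background}\label{sec:background}
\subsection{Notation}
Logarithms are natural. For distributions $p_1,\dots,p_m$ on $n$ states, $H^*$ is the least entropy of a coupling and $\bar H=\frac1m\sum_jH(p_j)$. The \emph{size} of a state, or of an atom of a coupling, is $n$ times its probability. A list of sizes $w$ with sum $n$ has entropy $\ln n+\frac1n\sum_w\varphi(w)$, where $\varphi(w)=-w\ln w$.

We write $u_{xj}$ for the size of state $x$ in $p_j$, and $u_j(1)\ge u_j(2)\ge\cdots$ for the sorted sizes, with $u_j(k)=0$ for $k>n$. Put
\[
q(k)=\min_ju_j(k),\qquad T=1-\frac1n\sum_kq(k).
\]
Thus $\sum_k(u_j(k)-q(k))=nT$ for every $j$.

An event has \emph{high} probability if its probability tends to one as $n\to\infty$, and \emph{overwhelming} probability if it fails with probability $n^{-\omega(1)}$. Our $o(1)$ terms depend only on the fixed constants and on the rates in the hypotheses.

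\subsection{Causal Model}
Fix $\beta>0$. Let $W$ be a gamma variable with shape $\beta$ and mean $1$. Its density is $d(s)\propto s^{\beta-1}e^{-\beta s}$, and we write $\bar F(s)=\Pr(W>s)$. Normalizing $n$ independent copies of $W$ to have sum one gives a $\mathrm{Dir}(\beta)$ distribution on $n$ states. For $\beta=1$ this is a uniform point of the simplex.

\begin{definition}
A \emph{Dirichlet mechanism} from $X$ to $Y$ is a table whose rows $\Pr(Y=\cdot\mid X=x)$ are independent $\mathrm{Dir}(\beta)$ distributions, drawn independently of the distribution $p_X$ of the cause.
\end{definition}

We have $\Var W=1/\beta$ and $(s\,d(s))'=\beta(1-s)d(s)$. Hence the covariance of $\ind\{W>s\}$ and $W$ is $s\,d(s)/\beta$, and
\begin{equation}\label{eq:v}
v(s):=\min_{a\in\mathbb R}\Var\big(\ind\{W>s\}-aW\big)=\bar F(s)\big(1-\bar F(s)\big)-\frac{s^2d(s)^2}{\beta},
\end{equation}
with the minimum at $a=s\,d(s)$. The constant in our results is
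\[
\kappa=\kappa_\beta=\int_0^\infty\sqrt{v(s)}\,ds\in(0,\infty).
\]
For example, $\kappa_1=\int_0^\infty\sqrt{e^{-s}-(1+s^2)e^{-2s}}\,ds\approx1.16$.

With overwhelming probability, polynomially many copies of $W$ are all at most $\ln^2n$. Truncating them at this level changes the means and variances below by $n^{-\omega(1)}$. We therefore apply inequalities for bounded variables as if $W\le\ln^2n$. Besides the bounds of Chernoff, Hoeffding and Bernstein, we use Kolmogorov's lower bound \cite[Lemma 8.1]{LT}: for each $\gamma>0$ there is an $A$ such that, for independent centered variables $|\xi_x|\le a$ of total variance $V$,
\begin{equation}\label{eq:kolm}
\Pr\Big(\sum_x\xi_x>t\Big)\ge e^{-(1+\gamma)t^2/(2V)}\qquad\text{whenever } A\sqrt V\le t\le \frac{V}{Aa}.
\end{equation}

\subsection{The Entropic Causal Inference Framework}
The least $H(E)$ among models $Y=f(X,E)$ with $E$ independent of $X$ equals $H^*$ for the conditional distributions of $Y$ given $X$ \cite{KDVHa}. Let $G_\to$ be the greedy coupling of these distributions, and let $G_\leftarrow$ be the greedy coupling of the conditional distributions of $X$ given $Y$. The \emph{greedy test} returns $X\to Y$ if
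\[
H(X)+H(G_\to)<H(Y)+H(G_\leftarrow).
\]
Subtracting $H(X,Y)$ turns this condition into $\Delta_\to<\Delta_\leftarrow$, where
\[
\Delta_\to=H(G_\to)-H(Y\mid X),\qquad\Delta_\leftarrow=H(G_\leftarrow)-H(X\mid Y).
\]
The \emph{exact test} uses optimal couplings in place of the greedy ones.

\subsection{Greedy Minimum Entropy Coupling Algorithm}
\begin{algorithm}[ht]
\caption{Greedy coupling \cite{KDVHa}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $m$ lists of sizes with equal totals.
\While{the remaining total is positive}
\State Select a largest remaining entry in each list.
\State Output an atom on the selected states, with size the smallest selected entry.
\State Subtract this size from every selected entry.
\EndWhile
\end{algorithmic}
\end{algorithm}

Let $G$ be the output of Algorithm \ref{alg}, with ties broken arbitrarily. Its atoms have sizes $g(1)\ge g(2)\ge\cdots$, in order of creation, and we put $g(k)=0$ after the last step. In each marginal, the states are selected for the first time in nonincreasing order of size. We rank equal states in that order too. Let $M(s)$ be the total size of the atoms of size at most $s$. Part (b) below is from \cite{C23}.

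\begin{lemma}\label{lem:basic}
(a) $g(k)\ge q(k)$ for all $k$. \quad (b) $M(s)\le\max_j\sum_k\min\{u_j(k),s\}$ for all $s>0$.
\end{lemma}
\begin{proof}
Before step $k$, one of the $k$ largest states of each marginal has not yet been selected. This gives (a). At the first step that outputs an atom of size at most $s$, the remaining total is $M(s)$, and all remaining entries of some marginal are at most $s$. This gives (b).
\end{proof}

\section{Greedy Algorithm on Random Marginals}\label{sec:greedy}
This section is devoted to the following theorem.

\begin{theorem}\label{thm:greedy}
Fix $\beta>0$ and $c\in(0,1)$, and let $n^c\le m\le n^{1/c}$. Let $p_1,\dots,p_m$ be independent $\mathrm{Dir}(\beta)$ distributions on $n$ states. With high probability,
\[
H(G)-\bar H=(\kappa_\beta+o(1))\,\ln n\,\sqrt{\frac{\ln m}{2n}}.
\]
The upper bound also holds with $\min_jH(p_j)$ in place of $\bar H$.
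\end{theorem}

We first prove deterministic upper and lower bounds, and then evaluate them on random inputs. The lemmas for the lower bound allow weighted states, which we will need for the anticausal direction.

\subsection{An Upper Bound for All Inputs}
\begin{lemma}\label{lem:upper}
For every input and every $j$, we have $H(G)\le H(p_j)+T\ln\big(e^2u_j(1)/T\big)$, where the last term is zero if $T=0$.
\end{lemma}
\begin{proof}
We have $nH(G)=\int_0^nM(s)\,ds/s$. Lemma \ref{lem:basic}(b) gives $M(s)\le ns$. Lemma \ref{lem:basic}(a) gives
\[
M(s)\le n-\sum_{k:\,q(k)>s}q(k)=nT+\sum_{k:\,q(k)\le s}q(k).
\]
Using the first bound for $s\le T$ and the second for $s>T$, we get
\[
nH(G)\le nT+nT\ln(n/T)+\sum_kq(k)\ln\big(n/q(k)\big).
\]
By convexity,
\begin{equation}\label{eq:convex}
\varphi(y)-\varphi(u)\le(u-y)(1+\ln u)\qquad(0\le y\le u,\ u>0).
\end{equation}
So the last sum is at most $nH(p_j)-nT\ln n+nT(1+\ln u_j(1))$.
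\end{proof}

\subsection{Greedy Output on Regular Inputs}
The \emph{leftover} of a state is what remains of its size after the first atom is taken from it. A large leftover competes with states that have not been selected yet and delays them. This could create further large leftovers. The next lemma rules out such a cascade when the sorted marginals are close to each other.

\begin{definition}
Let $0<s_0\le1\le D$, and write $\bar u=\max\{u,s_0/2\}$. A family of marginals is \emph{$(s_0,D)$-regular} if there is a nonincreasing sequence $U$ such that
\[
|\bar u_j(k)-U(k)|\le\frac D{\sqrt k},\qquad U(k)-U(k+r)\le\frac{Dr}k\qquad\text{for all $j$ and all $k,r\ge1$.}
\]
\end{definition}

\begin{lemma}\label{lem:leftover}
In an $(s_0,D)$-regular family, a state of rank $k$ and size $u>s_0$ has leftover at most $38D^2/(s_0\sqrt k)$.
\end{lemma}
\begin{proof}
Let the state belong to $p_j$, and let $\tau\ge k$ be the step at which it is first selected. For $t<k$ we have $u_j(t)>s_0$, and so
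\[
u_j(t)-q(t)\le2\big(u_j(t)-\bar q(t)\big)\le4D/\sqrt t .
\]
The steps before $\tau$ use only the first $k-1$ states of $p_j$. By Lemma \ref{lem:basic}(a),
\begin{equation}\label{eq:delay}
\sum_{t=k}^{\tau-1}g(t)\le\sum_{t<k}\big(u_j(t)-g(t)\big)\le\sum_{t<k}\big(u_j(t)-q(t)\big)\le8D\sqrt k.
\end{equation}
Put $r=\lfloor16D\sqrt k/s_0\rfloor+1$ and $w=2D/\sqrt k+Dr/k$. Regularity gives $\bar q(t)\ge u-w$ for $k\le t\le k+r$.

If $w\ge u/2$, the leftover is at most $u\le2w$. Otherwise $\bar q(t)>s_0/2$ for these $t$, so $g(t)\ge q(t)\ge u-w>s_0/2$. Then \eqref{eq:delay} forces $\tau<k+r$, and the leftover is $u-g(\tau)\le w$. In both cases it is at most $2w\le38D^2/(s_0\sqrt k)$.
\end{proof}

For a function $\chi$ on $[0,\infty)$, define
\[
\Psi_j(s)=\sum_{x}\chi(u_{xj}/s).
\]
We call $\chi$ a \emph{step} if it is smooth and nondecreasing, vanishes on $[0,1]$, and equals $1$ on $[2,\infty)$. Then $\Psi_j(s)$ is a smoothed count of the states larger than $s$.

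\begin{lemma}\label{lem:lower}
Fix $0<\gamma<1/(8(\beta+1))$, put $s_0=n^{-\gamma}$, and let $\chi$ be a step. If the family is $(s_0,n^{\beta\gamma})$-regular, then for every $i$,
\[
n\big(H(G)-H(p_i)\big)\ge\Big(\frac12-4(\beta+1)\gamma\Big)\ln n\int_{s_0}^\infty\Big(\Psi_i(s)-\min_j\Psi_j(s)\Big)ds-O\big(n^{1/2-\gamma}\ln^2n\big).
\]
\end{lemma}
\begin{proof}
Call a state \emph{large} if its size exceeds $s_0$. Put $\lambda=n^{-1/2+(4\beta+3)\gamma}$, so that $\lambda<s_0$. By Lemma \ref{lem:leftover}, a large state of rank $k$ has leftover at most $R/\sqrt k$, where $R=38n^{(2\beta+1)\gamma}$. This exceeds $\lambda$ only if $k<(R/\lambda)^2$. Hence, in each marginal, the leftovers of large states that exceed $\lambda$ have total size at most
\[
B=2R^2/\lambda=O(n^{1/2-\gamma}).
\]

Let $s\ge s_0$. An atom larger than $s$ that is not the first atom of its state in $p_j$ is part of one of these leftovers. There are at most $B/s$ such atoms. Writing $\ell_x$ for the leftover of state $x$ in $p_i$, we obtain for every $j$
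\[
\sum_x\chi\Big(\frac{u_{xi}-\ell_x}s\Big)\le\sum_t\chi\Big(\frac{g(t)}s\Big)\le\Psi_j(s)+\frac Bs.
\]
Therefore
\[
\Psi_i(s)-\min_j\Psi_j(s)-\frac Bs\le\sum_{x\text{ large}}\Big[\chi\Big(\frac{u_{xi}}s\Big)-\chi\Big(\frac{u_{xi}-\ell_x}s\Big)\Big].
\]
We have $\int_0^\infty\chi(u/s)\,ds=\theta u$ for a constant $\theta\le1$, so each bracket has integral at most $\ell_x$. Integrate over $[s_0,n]$, beyond which all $\Psi_j$ vanish, and then discard the leftovers exceeding $\lambda$. This gives
\begin{equation}\label{eq:mass}
\sum_{x\text{ large},\ \ell_x\le\lambda}\ell_x\ge\int_{s_0}^\infty\Big(\Psi_i(s)-\min_j\Psi_j(s)\Big)ds-O(B\ln n).
\end{equation}
Finally, an atom of size $g$ in state $x$ contributes $g\ln(u_{xi}/g)\ge0$ to $n(H(G)-H(p_i))$. Every atom of $x$ after the first has size at most $\ell_x$. So the left side of \eqref{eq:mass}, multiplied by $\ln(s_0/\lambda)=(\frac12-4(\beta+1)\gamma)\ln n$, is a lower bound on $n(H(G)-H(p_i))$.
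\end{proof}

\subsection{Fluctuations of Random Marginals}
Throughout this subsection, $\gamma,c\in(0,1)$ are fixed and $s_0=n^{-\gamma}$. We assume
\begin{equation}\label{eq:setup}
n^c\le m\le n^{1/c},\qquad b_1,\dots,b_n>0,\qquad\sum_xb_x=n,\qquad\max_xb_x\le n^{o(1)}.
\end{equation}
The $W_{xj}$ are independent copies of $W$, and $S_j=\frac1n\sum_xb_xW_{xj}$. By Bernstein's inequality, $|S_j-1|\le n^{-1/2+o(1)}$ for all $j$ with overwhelming probability.

\begin{lemma}\label{lem:regular}
Let $\epsilon_n\le n^{-1/2+o(1)}$ be given. With overwhelming probability, every family with $|u_{xj}-b_xW_{xj}|\le\epsilon_n$ for all $x,j$ is $(s_0,n^{\beta\gamma})$-regular.
\end{lemma}
\begin{proof}
The hazard rate $d(s)/\bar F(s)$ is positive and continuous, tends to $\beta$ at infinity, and is at least $d(s)$. It is therefore at least a constant times $\min\{1,s\}^{(\beta-1)_+}$. So on $[s_0/2,\infty)$ each $b_xW$ has hazard rate at least $1/L$, where $L=n^{(\beta-1)_+\gamma+o(1)}\ge1$. The function $N(s)=\sum_x\bar F(s/b_x)$ then satisfies
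\begin{equation}\label{eq:hazard}
N(s+Lz)\le e^{-z}N(s)\qquad(s\ge s_0/2,\ z\ge0).
\end{equation}
Let $U(k)=\inf\{s\ge s_0/2:N(s)\le k\}$. By \eqref{eq:hazard}, $U(k)-U(k+r)\le L\ln(1+r/k)\le Lr/k$.

First take $u_{xj}=b_xW_{xj}$. Fix $j$ and $k\le n$, and put $z=\ln^2n/\sqrt k$. If $\bar u_j(k)>U(k)+Lz$, then at least $k$ sizes exceed a level at which the expected count is at most $ke^{-z}$. If $\bar u_j(k)<U(k)-Lz$, then fewer than $k$ sizes exceed a level at which the expected count is at least $ke^z$. By Chernoff's bound, each event has probability at most
\[
\exp\big(-k\min\{z,z^2\}/3\big)\le\exp(-\ln^2n/3).
\]
For $k>n$ we have $\bar u_j(k)=U(k)=s_0/2$.

Perturbing the sizes moves each sorted size by at most $\epsilon_n$, and $\epsilon_n\le n^{o(1)}/\sqrt k$ for $k\le n$. Since $\beta>(\beta-1)_+$, the value $D=n^{\beta\gamma}$ suffices for large $n$.
\end{proof}

The next lemma is where the collision probability enters. Let $\chi$ be a smooth function for which $\chi(y)$, $\chi'(y)$, $y\chi'(y)$ and $y^2\chi''(y)$ are bounded. Define
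\[
\sigma(t)^2=\min_{a\in\mathbb R}\Var\big(\chi(W/t)-aW\big),\qquad K(\chi)=\int_0^\infty\sigma(t)\,dt,
\]
and assume $0<K(\chi)<\infty$. Every step qualifies, since $\sigma(t)^2\le\bar F(t)$. If steps $\chi$ converge pointwise to $\ind_{(1,\infty)}$, then $\sigma(t)\to\sqrt{v(t)}$ for each $t$. By Fatou's lemma,
\begin{equation}\label{eq:fatou}
\sup_{\chi\text{ a step}}K(\chi)\ge\kappa.
\end{equation}

\begin{lemma}\label{lem:spread}
With overwhelming probability, every family with $|u_{xj}-b_xW_{xj}/S_j|\le n^{-1/2-c}$ for all $x,j$ satisfies
\[
\int_{s_0}^\infty\Big(\frac1m\sum_j\Psi_j(s)-\min_j\Psi_j(s)\Big)ds\ge(1-\gamma-o(1))\,K(\chi)\sqrt{2\ln m\sum_xb_x^2}.
\]
\end{lemma}
\begin{proof}
Let $\Lambda=\max\{\ln n,\max_xb_x\}$. The integrand is nonnegative, so we may restrict the integral to $I=[s_0,\Lambda^2]$. The allowed perturbation changes each $\Psi_j(s)$ by $O(n^{1/2-c}/s)$, and hence the integral by $O(n^{1/2-c}\ln n)$. This is negligible because $\sum_xb_x^2\ge n$. So assume that $u_{xj}=b_xW_{xj}/S_j$.

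\emph{Linearization.} Fix $s\in I$, and let $A_j(z)=\sum_x\chi(zb_xW_{xj}/s)$, so that $\Psi_j(s)=A_j(1/S_j)$. Put $\mu=\E A_j(1)$ and $\mu'=\E A_j'(1)=O(n)$. We have $A_j''=O(n)$ on $[1/2,2]$, and $|A_j'(1)-\mu'|\le n^{1/2+o(1)}$ with overwhelming probability. Taylor's theorem gives, for all $j$,
\[
\Big|\Psi_j(s)-\mu-\sum_x\xi_{xj}\Big|\le n^{o(1)},
\]
where
\[
\xi_{xj}=\chi(b_xW_{xj}/s)-\E\chi(b_xW/s)-\frac{\mu'}nb_x(W_{xj}-1).
\]
The $\xi_{xj}$ are independent, centered, and bounded by $n^{o(1)}$. By the definition of $\sigma$,
\begin{equation}\label{eq:var}
V(s):=\sum_x\Var\xi_{xj}\ge\sum_x\sigma(s/b_x)^2.
\end{equation}

\emph{The smallest marginal.} Suppose $V(s)\ge\sqrt n$. By \eqref{eq:kolm}, each $j$ satisfies
\[
\sum_x\xi_{xj}<-(1-\gamma)\sqrt{2V(s)\ln m}
\]
with probability at least $m^{-(1+\gamma)(1-\gamma)^2}\ge m^{-1+\gamma}$. These events are independent, so one of them occurs except with probability $\exp(-m^\gamma)$. By Bernstein's inequality, the average of $\sum_x\xi_{xj}$ over $j$ is at most $n^{1/2-c/2+o(1)}$ in absolute value. So with overwhelming probability,
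\begin{equation}\label{eq:point}
\frac1m\sum_j\Psi_j(s)-\min_j\Psi_j(s)\ge(1-\gamma)\sqrt{2V(s)\ln m}-n^{1/2-c/5}.
\end{equation}
If $V(s)<\sqrt n$, the right side is negative for large $n$, and \eqref{eq:point} is trivial. These estimates are uniform in $s$. By Fubini's theorem and Markov's inequality, with overwhelming probability \eqref{eq:point} fails on a subset of $I$ of measure at most $1/n$. Dropping this subset costs $o(1)$.

\emph{Integration.} By \eqref{eq:var} and Minkowski's integral inequality,
\[
\int_I\sqrt{V(s)}\,ds\ge\Big(\sum_x\Big(\int_I\sigma(s/b_x)\,ds\Big)^2\Big)^{1/2}
=\Big(\sum_xb_x^2\Big(\int_{s_0/b_x}^{\Lambda^2/b_x}\sigma(t)\,dt\Big)^2\Big)^{1/2}.
\]
If $b_x\ge n^{-\gamma/2}$, the inner range contains $[n^{-\gamma/2},\ln n]$, so the inner integral is $K(\chi)-o(1)$. The other states contribute at most $n^{1-\gamma}$ to $\sum_xb_x^2$. Integrating \eqref{eq:point} over $I$, which has length $n^{o(1)}$, completes the proof.
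\end{proof}

The upper bound requires an estimate of $T$ with the same constant.

\begin{lemma}\label{lem:T}
Under the hypotheses of Theorem \ref{thm:greedy}, $T\le(\kappa+o(1))\sqrt{2\ln m/n}$ with high probability.
\end{lemma}
\begin{proof}
Here $b_x=1$ and $u_{xj}=W_{xj}/S_j$. Let $N_j(s)$ count the sizes of $p_j$ that exceed $s$. Exactly $\min_jN_j(s)$ of the $q(k)$ exceed $s$, and $\int_0^\infty\bar F=1$. Hence
\[
nT=\int_0^\infty\Big(n\bar F(s)-\min_jN_j(s)\Big)ds.
\]
The range $s>\ln^2n$ contributes at most $o(1)$.

Round $S_j$ up to a point $z$ of the grid $1+n^{-1/2}\mathbb Z$. With overwhelming probability, all these points lie in the set $\mathcal Z$ of the $O(\ln n)$ grid points within $2\ln n/\sqrt n$ of $1$. Define
\[
\zeta_{xj}(s,z)=\ind\{W_{xj}>sz\}-\bar F(sz)-s\,d(s)(W_{xj}-1).
\]
Since $t^2d'(t)$ is bounded, $\bar F(sz)=\bar F(s)-s\,d(s)(z-1)+O((z-1)^2)$ uniformly in $s$. Using $0\le z-S_j\le n^{-1/2}$, we get
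\[
N_j(s)\ge\sum_x\ind\{W_{xj}>sz\}\ge n\bar F(s)+\sum_x\zeta_{xj}(s,z)-s\,d(s)\sqrt n-O(\ln^2n).
\]
As $\int_0^\infty s\,d(s)\,ds=1$, this yields
\[
nT\le\int_0^{\ln^2n}Z(s)\,ds+O(\sqrt n),\qquad Z(s)=\max_{j,\ z\in\mathcal Z}\Big(-\sum_x\zeta_{xj}(s,z)\Big).
\]

By \eqref{eq:v}, $\zeta_{xj}(s,1)$ has variance $v(s)$. Replacing $1$ by $z\in\mathcal Z$ changes the standard deviation by $O(|z-1|^{1/2})$, which is less than $n^{-1/5}$. Put
\[
t(s)=(1+\gamma)\sqrt{2n\ln m}\,\big(\sqrt{v(s)}+n^{-1/5}\big).
\]
Bernstein's inequality and a union bound give $\Pr(Z(s)>t(s))=O(m^{-\gamma}\ln n)$. They also give $Z(s)\le n^{1/2+o(1)}$ with overwhelming probability. Thus
\[
\E\int_0^{\ln^2n}(Z(s)-t(s))_+\,ds=o(\sqrt n).
\]
By Markov's inequality, $nT\le(1+\gamma)(\kappa+o(1))\sqrt{2n\ln m}$ with high probability. Since $\gamma$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:greedy}]
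With high probability all sizes are at most $2\ln^2n$. The bound in Lemma \ref{lem:upper} increases with $T$. At the value given by Lemma \ref{lem:T}, its logarithmic factor is at most $(\frac12+o(1))\ln n$. This proves the upper bound for all $j$ at once.

For the lower bound, take $b_x=1$, a step $\chi$, and a small $\gamma$. The family is regular by Lemma \ref{lem:regular}. Averaging Lemma \ref{lem:lower} over $i$ and applying Lemma \ref{lem:spread} gives
\[
H(G)-\bar H\ge\Big(\frac12-4(\beta+1)\gamma\Big)(1-\gamma-o(1))K(\chi)\ln n\sqrt{\frac{2\ln m}n}.
\]
Now let $\gamma\to0$ and use \eqref{eq:fatou}.
\end{proof}

\section{Distance from the Global Optimum}\label{sec:opt}
For uniform points of the simplex, the optimal coupling avoids the factor $\ln n$ in Theorem \ref{thm:greedy}.

\begin{theorem}\label{thm:opt}
Assume the hypotheses of Theorem \ref{thm:greedy} with $\beta=1$. There is a constant $C=C(c)$ such that, with high probability,
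\[
\bar H+\Big(\frac\pi2-1-o(1)\Big)\sqrt{\frac{2\ln m}n}\le H^*\le\min_jH(p_j)+C\sqrt{\frac{\ln n}n}.
\]
Consequently $H(G)-H^*=(\kappa_1+o(1))\ln n\sqrt{\ln m/(2n)}$.
\end{theorem}

The lower bound uses a smooth form of the majorization bound of \cite{CGV}.

\begin{lemma}\label{lem:optlower}
Let $\chi(y)=e^{-y}$. For every input and every $i$,
\[
n\big(H^*-H(p_i)\big)\ge\int_0^\infty\Big(\Psi_i(s)-\min_j\Psi_j(s)\Big)ds.
\]
If $\beta=1$, then $K(\chi)=\pi/2-1$.
\end{lemma}
\begin{proof}
Let $\omega=1-\chi$. As $L\to\infty$, we have $\int_0^L\omega(w/s)\,ds=w\ln L+c_0w+\varphi(w)+o(1)$ for a constant $c_0$. If $w$ runs over the atom sizes of an optimal coupling, it follows that
\[
n\big(H^*-H(p_i)\big)=\int_0^\infty\Big(\sum_w\omega(w/s)-\sum_x\omega(u_{xi}/s)\Big)ds.
\]
Since $\omega$ is subadditive, the first sum is at least $\sum_x\omega(u_{xj}/s)=n-\Psi_j(s)$ for every $j$. This proves the inequality.

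For exponential $W$, the variance of $e^{-\theta W}$ is $\theta^2(1+\theta)^{-2}(1+2\theta)^{-1}$, and its covariance with $W$ is $-\theta(1+\theta)^{-2}$. So $\sigma(1/\theta)=\theta^2(1+\theta)^{-2}(1+2\theta)^{-1/2}$, and
\[
K(\chi)=\int_0^\infty\frac{d\theta}{(1+\theta)^2\sqrt{1+2\theta}}=\frac\pi2-1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
The lower bound follows from Lemmas \ref{lem:optlower} and \ref{lem:spread} with $b_x=1$ and $\gamma\to0$.

For the upper bound we trim every marginal to the same list of sizes, one binary digit at a time. The scale-by-scale balancing is in the spirit of \cite{AKT}. We use the fact that the integer part and the binary digits of an exponential variable are independent \cite{Marsaglia}.

\emph{Removing the normalization.} Consider one marginal $p$, with sizes $u_x$. Let $\Gamma$ be an independent sum of $n$ exponential variables, conditioned to lie in $[n-1,n]$. Put $W_x=\Gamma p(x)$. Then $W_x\le u_x\le2W_x$ and $\sum_x(u_x-W_x)\le1$. The $W_x$ are distributed as independent exponentials conditioned on an event of probability $\Omega(n^{-1/2})$.

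We analyze the construction without this conditioning, with $\lambda=A\ln n$. It will fail with probability $O(n^2e^{-\lambda})$. For a large constant $A=A(c)$, it then succeeds with high probability for all $m$ conditioned marginals.

\emph{Integer parts.} We may assume that every $W_x$ is less than $\lambda$. For an integer $0\le a\le\lambda$, the number of $W_x$ with integer part $a$ has mean $\mu_a=n(1-e^{-1})e^{-a}$. By Bernstein's inequality, we may assume that it is within $h_a=2\sqrt{\lambda\mu_a}+2\lambda$ of this mean. Keep the first $\max\{0,\lfloor\mu_a-h_a\rfloor\}$ of these states, in order of their labels, as one \emph{class}. Set aside the other values $W_x$, of which there are at most $2h_a+1$.

\emph{Digits.} Proceed for $r=1,\dots,J$, where $J=\lceil\log_2n\rceil$. Consider a nonempty class with $\nu$ states. The classes formed so far depend only on the integer parts and the first $r-1$ digits. Hence the $r$th digits in this class are independent, and each is $1$ with a fixed probability $\theta_r$. By Hoeffding's inequality, we may assume that the number of ones is within $\sqrt{\lambda\nu}$ of $\theta_r\nu$.

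Keep the first $\max\{0,\lfloor\theta_r\nu-\sqrt{\lambda\nu}\rfloor\}$ ones. Turn each other one into a zero by cutting a \emph{chip} of size $2^{-r}$ from its state. Then split the class according to the new digit. This cuts at most $3\sqrt{\lambda\nu}$ chips. There are at most $2^r$ classes with integer part $a$, so by Cauchy--Schwarz they produce at most $3\sqrt{\lambda2^r\mu_a}$ chips in round $r$.

Finally, collect the difference $u_x-W_x$ and, for a kept state, its digits beyond position $J$, into one piece of \emph{dust} per state. The dust has total size at most $2$.

\emph{The coupling.} Let $y_x$ be the trimmed size of state $x$, with $y_x=0$ if it was set aside. All class sizes were deterministic, so the multiset of the $y_x$ is the same for every marginal. Match equal values across the marginals to form atoms. The remaining pieces are the values set aside, the chips and the dust. They have the same total in every marginal, and we couple them by Algorithm \ref{alg}. Atoms on the same tuple of states may be merged, which only lowers the entropy.

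Fix any marginal. By \eqref{eq:convex} and $1+\ln u\le u$,
\begin{align*}
\sum_x\big(\varphi(y_x)-\varphi(u_x)\big)&\le\sum_x(u_x-y_x)u_x\\
&\le\sum_{a\le\lambda}2(a+1)\Big((a+1)(2h_a+1)+\sum_r3\cdot2^{-r/2}\sqrt{\lambda\mu_a}\Big)+4\lambda=O(\sqrt{\lambda n}).
\end{align*}
The atoms made from the remaining pieces contribute at most $\int_0^1M(s)\,ds/s$ to the sum of $\varphi$, where $M$ now refers to these atoms. For $s\le1$, Lemma \ref{lem:basic}(b) gives
\[
M(s)\le O(\sqrt{\lambda n})\Big(s+\sum_r2^{r/2}\min\{2^{-r},s\}\Big)+\min\{2,ns\}
=O(\sqrt{\lambda ns})+\min\{2,ns\}.
\]
The integral is therefore $O(\sqrt{\lambda n})$. Adding the two contributions and dividing by $n$ proves the upper bound. The last claim follows from Theorem \ref{thm:greedy}.
\end{proof}

\section{Greedy Test Finds the Cause}\label{sec:cause}
We can now prove the main result.

\begin{theorem}\label{thm:cause}
Fix $\beta>0$. Let $X$ have $m=n^{1+o(1)}$ states and $Y$ have $n$ states, and let the mechanism from $X$ to $Y$ be Dirichlet. Let $p_X$ be any distribution with $0<p_X(x)\le n^{-1+o(1)}$ for all $x$. Put $Q=\sum_xp_X(x)^2$ and $\rho=\kappa_\beta(\ln n)^{3/2}/\sqrt{2n}$.
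\begin{itemize}
\item[(a)] With high probability,
\[
\Delta_\to\le(1+o(1))\rho,\qquad\Delta_\leftarrow\ge(1-o(1))\sqrt{nQ}\,\rho.
\]
In particular, if $nQ\ge1+\delta$ for a fixed $\delta>0$, the greedy test returns $X\to Y$ with high probability.
\item[(b)] There is an absolute constant $C_0$ such that, if $\beta=1$ and $nQ\ge C_0$, the exact test returns $X\to Y$ with high probability.
\end{itemize}
\end{theorem}

\begin{proof}
The bound on $\Delta_\to$ follows from Theorem \ref{thm:greedy}, because $H(Y\mid X)\ge\min_xH(Y\mid X=x)$.

In the reverse direction there are $n$ marginals on $m$ states. We apply the earlier lemmas with the roles of $m$ and $n$ exchanged, recalling that $\ln m\sim\ln n$. Write
\[
\Pr(Y=y\mid X=x)=\frac{W_{xy}}{nR_x},\qquad R_x=\frac1n\sum_yW_{xy}.
\]
The conditional distribution $p_y$ of $X$ given $Y=y$ is proportional to $p_X(x)W_{xy}/R_x$. With overwhelming probability, all $R_x$ and all $n\Pr(Y=y)$ are within $n^{-1/2+o(1)}$ of $1$. So the sizes in $p_y$ are within $n^{-1/2+o(1)}$ of $m\,p_X(x)W_{xy}$. Fix a small $\gamma$. By Lemma \ref{lem:regular}, the family $(p_y)$ is $(s_0,m^{\beta\gamma})$-regular, where $s_0=m^{-\gamma}$.

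The factors $R_x$ make the $p_y$ dependent, so we apply Lemma \ref{lem:spread} to small groups of them. Partition the states of $Y$ into groups, each with between $n^{1-\gamma}$ and $2n^{1-\gamma}$ elements. For a group $\mathcal J$, let
\[
R_x^{\mathcal J}=\frac1n\Big(|\mathcal J|+\sum_{y\notin\mathcal J}W_{xy}\Big).
\]
Let $b_x$ be proportional to $p_X(x)/R_x^{\mathcal J}$, with $\sum_xb_x=m$. These weights are independent of the $W_{xy}$ with $y\in\mathcal J$. With overwhelming probability,
\[
|R_x-R_x^{\mathcal J}|\le n^{-1/2-\gamma/2+o(1)}\quad\text{and}\quad b_x=(1+o(1))\,m\,p_X(x)\qquad\text{for all }x.
\]
Thus, for $y\in\mathcal J$, the sizes in $p_y$ are within $m^{-1/2-\gamma/3}$ of $b_xW_{xy}/S_y$. Condition on the variables outside the group and apply Lemma \ref{lem:spread} with $c=\gamma/4$. With overwhelming probability,
\[
\int_{s_0}^\infty\Big(\frac1{|\mathcal J|}\sum_{y\in\mathcal J}\Psi_y(s)-\min_{y\in\mathcal J}\Psi_y(s)\Big)ds
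\ge\big((1-\gamma)^{3/2}-o(1)\big)K(\chi)\,m\sqrt{2Q\ln n}.
\]
The minimum over all $y$ is at most the minimum over $\mathcal J$. Averaging over the groups, with weights $|\mathcal J|/n$, gives
\begin{equation}\label{eq:back}
\frac1n\sum_y\int_{s_0}^\infty\Big(\Psi_y(s)-\min_{y'}\Psi_{y'}(s)\Big)ds\ge\big((1-\gamma)^{3/2}-o(1)\big)K(\chi)\,m\sqrt{2Q\ln n}.
\end{equation}

A coupling has at least the entropy of each of its marginals. Hence
\[
\Delta_\leftarrow=\sum_y\Pr(Y=y)\big(H(G_\leftarrow)-H(p_y)\big)\ge\frac{1-o(1)}n\sum_y\big(H(G_\leftarrow)-H(p_y)\big).
\]
Take $\chi$ to be a step, and combine Lemma \ref{lem:lower} with \eqref{eq:back}. The error term of that lemma is negligible because $Q\ge1/m$. Letting $\gamma\to0$ and using \eqref{eq:fatou}, we obtain
\[
\Delta_\leftarrow\ge(\kappa-o(1))\,\frac{\ln n}2\sqrt{2Q\ln n}=(1-o(1))\sqrt{nQ}\,\rho.
\]
This proves (a).

For (b), take $\chi(y)=e^{-y}$ in \eqref{eq:back} and use Lemma \ref{lem:optlower}. The optimal reverse excess is at least $(\frac\pi2-1-o(1))\sqrt{2Q\ln n}$. By Theorem \ref{thm:opt} with $c=1/2$, the optimal forward excess is at most $C\sqrt{\ln n/n}$. The first bound is larger once $nQ$ exceeds a suitable constant.
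\end{proof}

\subsection{Samples and Graphs}
\begin{corollary}
Assume the hypotheses of Theorem \ref{thm:cause}, with $nQ\ge1+\delta$, and fix $\eta>0$. The greedy test, run on the empirical distribution of at least $n^{2+\eta}/\min_xp_X(x)$ independent samples, returns $X\to Y$ with high probability.
\end{corollary}
\begin{proof}
With high probability, every value of $X$ and of $Y$ occurs at least $n^{2+\eta-o(1)}$ times, and the empirical frequencies of $Y$ are $(1+o(1))/n$. All conditional probabilities are at most $n^{-1+o(1)}$. By Bernstein's inequality, every size in either direction is estimated to within $n^{-1/2-\eta/2+o(1)}$. Such an error changes $T$ by at most the same amount, and Lemmas \ref{lem:regular} and \ref{lem:spread} allow it when $c$ is small. So the proof of Theorem \ref{thm:cause}(a) applies to the empirical distribution.
\end{proof}

The \emph{greedy score} of a directed acyclic graph is a sum over its nodes. The term of a node is the entropy of the greedy coupling of its conditional distributions given its parents. For a source, this is the entropy of its marginal.

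\begin{corollary}
Fix $\beta>0$ and a directed acyclic graph $\mathcal D$ whose skeleton has no triangle. Let every variable have $n$ states. Draw all rows of all conditional probability tables, including the distributions of the sources, independently from $\mathrm{Dir}(\beta)$. With high probability, $\mathcal D$ is the unique graph of least greedy score in its Markov equivalence class.
\end{corollary}
\begin{proof}
An edge $A\to B$ is \emph{covered} if the parents of $B$ are exactly $A$ and the parents of $A$. Markov equivalent graphs are connected by reversals of covered edges \cite{Chickering}. In the absence of triangles, $A$ must be a source and the only parent of $B$.

The edges whose head has exactly one parent form a forest of rooted trees. Reversing a covered edge moves the root of one of these trees from a source to its neighbor, which becomes a source. So every equivalent graph is obtained from $\mathcal D$ by moving the roots of some trees that are rooted at sources. The resulting changes in the score add over the trees.

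Suppose that a root moves along the path $X_0\to X_1\to\dots\to X_k$, with $k\ge1$. Since
\[
H(X_0)+\sum_{i<k}H(X_{i+1}\mid X_i)=H(X_k)+\sum_{i<k}H(X_i\mid X_{i+1}),
\]
the score changes by the sum of $\Delta_\leftarrow-\Delta_\to$ over the pairs $(X_i,X_{i+1})$.

The distribution of $X_i$ is independent of the table of $X_{i+1}$. It is a mixture of Dirichlet rows, so with high probability its entries are at most $2\ln^2n/n$. Theorem \ref{thm:cause}(a) therefore applies to each pair. We always have $nQ\ge1$, so each pair contributes at least $-o(\rho)$. For the source $X_0$ we have $nQ\to\E W^2=1+1/\beta$ in probability. Its pair contributes at least $(\sqrt{1+1/\beta}-1-o(1))\rho$, so the total change is positive.
\end{proof}

\subsection{Two special families of distributions}\label{sec:special}
First, let $m=n$ and draw the cause from $\mathrm{Dir}(\beta)$. Then $nQ\to1+1/\beta$, and the greedy test is correct with high probability. Here
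\[
H(Y)=\ln n-o(1),\qquad H(X)=\ln n-\E[W\ln W]+o(1).
\]
Regularity gives $T\le n^{-\Omega(1)}$ in both directions, so both excesses are $o(1)$ by Lemma \ref{lem:upper}. It follows that
\[
H(G_\to)-H(G_\leftarrow)=H(Y)-H(X)+o(1)=\E[W\ln W]+o(1),
\]
and this constant is positive. The true direction has the \emph{larger} exogenous entropy, and a rule that compared only $H(G_\to)$ with $H(G_\leftarrow)$ would be wrong with high probability.

Second, draw the cause from $\mathrm{Dir}(n\beta)$ on $m=\lceil(1+\delta)n\rceil$ states, with $\delta\ge0$ fixed. The joint distribution is then $\mathrm{Dir}(\beta)$ on all $mn$ pairs. The conditional distributions in each direction are independent $\mathrm{Dir}(\beta)$ vectors, and both marginals are uniform up to factors $1+o(1)$. Thus $nQ\to1/(1+\delta)$, and Theorem \ref{thm:greedy} gives
\[
\Delta_\leftarrow/\Delta_\to\to(1+\delta)^{-1/2}
\]
in probability. So the bounds of Theorem \ref{thm:cause}(a) are attained. For $\delta>0$ the greedy test is wrong with high probability, which shows that the threshold $nQ=1$ cannot be lowered. For $\delta=0$ the joint distribution has the same law under either causal direction, and no method can tell them apart.

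We have not determined whether the exact test also succeeds for every fixed $nQ>1$, or whether the bound on the largest probability of the cause can be dropped.

\end{document}
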